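# No Silver Bullet for Distributed SGD: The Price of Not Knowing the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyurin & Sivtsov (2025) compare many distributed SGD methods, find that none dominates, and suggest that this is a law. We prove such a law for arbitrary randomized methods. Suppose that in every round at least $B=\lceil\sigma^2/\varepsilon\rceil$ workers compute a stochastic gradient and have a route to a common node. A method that knows the routes finds an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon)$ rounds, with two vectors per message. We show that a method that does not know them and sends $\ell$-bit messages needs
$$\Omega\left(\frac{L\Delta}{\varepsilon}+\frac{\sigma^2L\Delta}{\ell\,B^{o(1)}\,\varepsilon^2}\right)$$
rounds in the worst case. Thus the message length takes the place of the number of workers. The bound holds in polylogarithmic dimension, where forwarding a few raw gradients matches it up to $\varepsilon^{-o(1)}$. There, a constant number of vectors per message gives essentially no parallel speedup. We also prove that a polynomial slowdown persists in arbitrarily high dimension.

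## 1 Introduction

Parallel SGD is cheap because gradients can be added on their way through a network, so that one vector carries a whole minibatch. This is easy when the routes are known. When they are unknown, a gradient may arrive along many paths and be counted many times. We determine what this costs for the problem
$$\min_{x\in\mathbb R^d}f(x).$$
A method starts at $x^0=0$ and must return an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$.

**Assumption 1.1.** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**Assumption 1.2.** $f(0)-\inf f\le\Delta$.

**Assumption 1.3.** Each oracle call uses a fresh sample $\xi$. For all $x$, we have $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Throughout, $B:=\lceil\sigma^2/\varepsilon\rceil$ and $\Lambda:=\log(BL\Delta/\varepsilon)$. The letters $c,C$ denote positive universal constants.

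### 1.1 Related work

**One worker.** Vanilla SGD uses $O(L\Delta/\varepsilon+\sigma^2L\Delta/\varepsilon^2)$ gradients, which is optimal (Arjevani et al., 2022).

**Unknown computation times.** Rennala SGD (Tyurin & Richtárik, 2023) and Ringmaster ASGD (Maranjyan et al., 2025) are time-optimal without knowing the workers' speeds. The Birch SGD framework (Tyurin & Sivtsov, 2025) unifies these and other methods. Each has a weakness, such as frequent communication, high peak bandwidth, or incompatibility with AllReduce. Its authors believe that some trade-off is unavoidable, but do not prove this.

**Known networks.** Fragile SGD (Tyurin & Richtárik, 2024) and Grace SGD (Tyurin, 2026) are nearly optimal under latency and bandwidth constraints, respectively. Both sum gradients along trees chosen for the given network. Their lower bounds, like those of Woodworth et al. (2018, 2021), also apply to methods that know the network. They therefore do not measure the value of this knowledge.

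This leaves the following questions. *Can one method be fast and bandwidth-efficient on networks it does not know? If not, what is the trade-off, and which method attains it?*

### 1.2 Contributions

♠ **A no-silver-bullet theorem (Section 2).** Without knowledge of the routes, $\ell$-bit messages yield a worst-case speedup of at most $\ell B^{o(1)}$. The result covers arbitrary query points, compressors, sketches and network codes.

♣ **A matching method (Section 3).** In dimension $\varepsilon^{-o(1)}$, the bound is attained up to $\varepsilon^{-o(1)}$ by a method whose intermediate nodes never add two gradients.

♦ **A bound for every large dimension (Section 2).** With $r$ bits per coordinate, the slowdown is $\widetilde\Omega((B/r^2)^{1/4})$ however large $d$ is. This includes the regime where a message can list every worker and link that influenced it.

## 2 Aggregation Rounds: A General View of Gradient Collection

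**Definition 2.1 (Round and schedule).** A *round* is a finite directed acyclic graph in which the in-neighbors of each node are ordered. Its sources are *workers*, its other nodes are *relays*, and one relay is designated the *sink*. It runs as follows.

1. Each worker hears the message of the previous sink, which is empty in the first round. It computes one stochastic gradient at a point of its choice and emits a message.
2. Each relay hears the messages of its in-neighbors and emits a message.

A *schedule* is a sequence of rounds whose nodes have distinct names of $O(\Lambda)$ bits. A round is *rich* if at least $B$ workers have a path to its sink. A schedule is rich if all its rounds are.

**Definition 2.2 (Oblivious method).** In an *oblivious method with $\ell$-bit messages*, the query and message of a node are arbitrary measurable functions of what it has observed. A node also knows its name, its depth, the round number, the problem parameters, and unlimited shared and private randomness. It is not told the graph, and in particular not who hears it. Messages lie in $\{0,1\}^\ell$. The output is computed from the last sink's message.

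**Example.** Let $N$ relays each hear the same $m$ workers and one worker of their own, and let the sink hear all $N$ relays. If every node averages its inputs, the variance at the sink can be of order $\sigma^2/m$, although $N+m$ gradients were computed. A cleverer method could try to cancel the common part. A lower bound has to defeat every such attempt.

### 2.1 Main theoretical results on round complexity

> **Theorem 2.3 (Main Theorem).** Let $L\Delta/\varepsilon\ge C$, $\sigma^2/\varepsilon\ge C$ and $d\ge C\Lambda^2$. Put $\chi:=\exp(C\sqrt{\log B\,\log\log B})$. Take any oblivious method with $\ell$-bit messages that runs for
> $$K\le c\left(\frac{L\Delta}{\varepsilon}+\frac{\sigma^2L\Delta}{\ell\,\chi\,\varepsilon^2}\right)$$
> rounds. Then there are a rich schedule and a problem on $\mathbb R^d$ satisfying Assumptions 1.1–1.3 on which $\mathbb E\|\nabla f(\bar x)\|^2>\varepsilon$.

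If $d\ge B$, one vector already has at least $B$ bits, and the second term gives no information. The next theorem covers this regime.

> **Theorem 2.4 (Any dimension).** Under the same conditions, let $\ell=rd$ with $r\ge1$. The conclusion of Theorem 2.3 also holds whenever
> $$K\le\frac{c}{\Lambda^{5/4}}\left(\frac{B}{r^2}\right)^{1/4}\frac{L\Delta}{\varepsilon}.$$

In both theorems the rounds have depth $O(\log B)$. With unit computation and link times, rounds and wall-clock time therefore agree up to a logarithm. The hard schedules are drawn from a distribution that the method may know. They are independent of the function, the noise, and the method's randomness.

**Proof novelties.** We hide each useful message among decoys taken from a small pool. A relay with a short output cannot report which decoys it received. By symmetry, its output then depends only weakly on the useful message. Repeating this over several levels, with one shared pool per level, multiplies the number of workers but adds little accessible information. A nonconvex function then forces the method to solve $\Omega(L\Delta/\varepsilon)$ Gaussian mean estimation problems in sequence.

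## 3 Upper Bounds: Summary and Comparison

**Tailored SGD** knows the schedule. In each round it sums $B$ gradients along a tree directed toward the sink, and the sink takes a step. Its computation tree is that of Rennala SGD. A message holds the iterate and one partial sum.

**Forwarding SGD** is oblivious and has a parameter $b\in\{1,\dots,B\}$. Among the gradients it hears, each relay passes on the $b$ whose workers have the smallest names, together with those names and the iterate. The sink takes a step with these $b$ gradients.

**Proposition 3.1.** Under the conditions of Theorem 2.3, both methods find an $\varepsilon$-stationary point on every rich schedule, with the costs in the first two rows below.

| Method | Oblivious | Bits per message | Rounds |
|---|---|---|---|
| Tailored SGD | no | $O(d\Lambda)$ | $O\left(\frac{L\Delta}{\varepsilon}\right)$ |
| Forwarding SGD | yes | $O(bd\Lambda)$ | $O\left(\frac{L\Delta}{\varepsilon}\cdot\frac Bb\right)$ |
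| Any method (Theorem 2.3) | yes | $\ell$ | $\Omega\left(\frac{L\Delta}{\varepsilon}\left(1+\frac{B}{\ell\chi}\right)\right)$ |
| Any method (Theorem 2.4) | yes | $rd$ | $\widetilde\Omega\left(\frac{L\Delta}{\varepsilon}\left(\frac B{r^2}\right)^{1/4}\right)$ |

Taking the largest $b$ that fits into $\ell$ bits gives the trade-off.

**Corollary 3.2.** Fix $L,\Delta,\sigma>0$ and let $\varepsilon\to0$, with $C\Lambda^2\le d\le\varepsilon^{-o(1)}$ and $\ell\ge Cd\Lambda$. The optimal worst-case number of rounds of oblivious methods on rich schedules is
$$\varepsilon^{\pm o(1)}\left(\frac{L\Delta}{\varepsilon}+\frac{\sigma^2L\Delta}{\ell\,\varepsilon^2}\right).$$

## 4 Insights and Guidelines

Consider three properties: $O(L\Delta/\varepsilon)$ rounds, short messages, and no knowledge of the network. Any two can be achieved together, but all three cannot.

In the regime of Corollary 3.2, an oblivious method with $O(1)$ vectors per message needs $\varepsilon^{-2+o(1)}$ rounds. This is essentially the number of steps of Vanilla SGD on one worker. To reach $\varepsilon^{-1-o(1)}$ rounds, messages must hold $B^{1-o(1)}$ vectors. Thus $\sigma^2/\varepsilon$, the tolerable staleness in Birch SGD, is also the message size that substitutes for knowing the routes.

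The results have two limitations. First, they concern networks in which participants change between rounds and senders do not know their listeners. A fixed network can often be learned, and our theorems do not rank methods in the fixed-server models of Tyurin & Sivtsov (2025). Second, in high dimension we locate the slowdown only between $(B/r^2)^{1/4}$ and $B/r$, up to logarithms. Its exact order there remains open.

## References

- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2022). Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
- Barnes, Han, Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. JMLR.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. JCSS.
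- Beckner (1975). Inequalities in Fourier analysis. Ann. Math.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
- Dasaratha, He (2019). Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116.
- Indyk, Woodruff (2003). Tight lower bounds for the distinct elements problem. FOCS.
- Maranjyan, Tyurin, Richtárik (2025). Ringmaster ASGD. arXiv:2501.16168.
- Nath, Gibbons, Seshan, Anderson (2004). Synopsis diffusion for robust aggregation in sensor networks. SenSys.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA.
- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Tyurin, Richtárik (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
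- Tyurin, Richtárik (2024). On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218.
- Tyurin, Sivtsov (2025). Birch SGD: A tree graph framework for local and asynchronous SGD methods. arXiv:2505.09218.
- Woodworth, Wang, Smith, McMahan, Srebro (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.

## A Additional Discussion

**More related work.** The closest phenomenon is *information confounding* (Dasaratha & He, 2019), and the example in Section 2 is adapted from theirs. Their agents report posterior beliefs, whereas ours may cooperate through arbitrary codes. Forwarding SGD uses a standard duplicate-insensitive sample, as in Nath et al. (2004). Lower bounds for counting distinct elements (Indyk & Woodruff, 2003) concern worst-case data. Here the values are independent of the duplication pattern, and the method may estimate their mean in any way.

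**Borrowed tools.** Chains of hidden directions, with noise placed on the next direction, come from Carmon et al. (2020) and Arjevani et al. (2022). We measure messages by Fisher information as in Barnes et al. (2020), and pass to mutual information as in Aras et al. (2019). Lemma C.3 uses a direct-sum and Hellinger argument in the style of Bar-Yossef et al. (2004). Section D adapts the conditioning technique of Raghavendra & Tan (2012).

## B Notations

We write $[m]=\{1,\dots,m\}$. Norms are Euclidean or operator norms. Mutual information $I$ and differential entropy $\mathsf h$ are in nats, so a message has entropy at most $\ell$.

## C Proof of Theorem 2.3

### C.1 Proof technique

A *random round* is a distribution over rich rounds on a fixed set of workers and relays. Its nodes receive independent uniform names from a large set, so that a name is just private randomness.

**Definition C.1.** Give each worker $w$ an independent vector $Z_w\sim\mathcal N(0,\mathrm{Id}_D)$. Let each node emit $\ell$ bits using a randomized rule that depends only on its depth, and let $V$ be the sink's message. The random round has *effective batch size at most $\beta$* if, for all such rules,
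$$\mathbb E\Big\|\mathbb E\Big[\sum_wZ_w\,\Big|\,V\Big]\Big\|^2\le\beta D.$$

By Jensen's inequality, a star with $B$ workers has effective batch size at most $B$. Section C.2 builds a rich round with a much smaller value. Sections C.3 and C.4 convert any such bound into a lower bound for optimization.

### C.2 A rich round with a small effective batch

**Proposition C.2.** For all $D$ and $\ell$, there is a random round with at most $B^C$ nodes, depth $O(\log B)$, and effective batch size at most $\ell\chi$.

The building block is a *collector*. Given a pool of messages $Y=(Y_{i,s})_{i\in[m],s\in[J]}$ and a private message $X$, draw $j\in[m]$ and $\mathbf s\in[J]^m$ independently and uniformly. The collector is a relay that hears the list
$$(Y_{1,s_1},\dots,Y_{j-1,s_{j-1}},\,X,\,Y_{j+1,s_{j+1}},\dots,Y_{m,s_m}).\tag{1}$$

**Lemma C.3.** Let $J=2$, and let $X$ and the entries of $Y$ be i.i.d. Let $g$ be vector-valued with $\mathbb Eg(X)=0$ and $\mathbb E\|g(X)\|^q=a^q$, where $q\ge4$. If $V$ is the collector's message, then $g':=\mathbb E[g(X)\mid V,Y,j]$ satisfies
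$$\mathbb E\|g'\|^2\le8a^2(4\ell/m)^{1-2/q}.$$

*Proof.* Fix $(Y,j)$. Let $p_x$ be the law of $V$ when $X=x$, and let $\bar p=\mathbb E_Xp_X$. Put $\mathsf H^2(p,p')=\sum_v(\sqrt{p(v)}-\sqrt{p'(v)})^2\le2$. Since $g$ is centered,
$$\bar p(v)\,g'(v)=\mathbb E_X\Big[g(X)\big(\sqrt{p_X(v)}-\sqrt{\bar p(v)}\big)\big(\sqrt{p_X(v)}+\sqrt{\bar p(v)}\big)\Big].$$
The last factor has second moment at most $4\bar p(v)$. Apply Cauchy–Schwarz, divide by $\bar p(v)$, sum over $v$, and average over $(Y,j)$. With $\eta=\mathsf H^2(p_X,\bar p)$, Hölder's inequality then gives
$$\mathbb E\|g'\|^2\le4\,\mathbb E\big[\|g(X)\|^2\eta\big]\le8a^2(\mathbb E\eta)^{1-2/q}.$$

It remains to show $\mathbb E\eta\le4\ell/m$. The kernel $x\mapsto p_x$ does not depend on $Y_{j,1},Y_{j,2}$, which are independent copies of $X$. By convexity,
$$\mathbb E\eta\le\mathbb E\,\mathsf H^2(p_{Y_{j,1}},p_{Y_{j,2}}).$$
Let $V^\circ$ be the message the collector would emit on the list $(Y_{i,s_i})_{i\in[m]}$. For fixed $j$, its law given $Y$ and $s_j$ is $p_{Y_{j,s_j}}$. Thus $I(s_j;V^\circ\mid Y)$ is the expected Jensen–Shannon divergence between the two laws above. That divergence is at least $\mathsf H^2/4$, by $\mathrm{KL}\ge\mathsf H^2$ and the triangle inequality for $\mathsf H$. Finally, the $s_i$ are independent given $Y$, so
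$$\mathbb E\eta\le\frac4m\sum_{i=1}^mI(s_i;V^\circ\mid Y)\le\frac4mI(\mathbf s;V^\circ\mid Y)\le\frac{4\ell}m.\qquad\blacksquare$$

We also use Rosenthal's inequality in Hilbert space (Pinelis, 1994). For independent centered vectors $\zeta_i$ and $q\ge2$,
$$\Big(\mathbb E\Big\|\sum_i\zeta_i\Big\|^q\Big)^{2/q}\le Cq^2\Big[\sum_i\mathbb E\|\zeta_i\|^2+\Big(\sum_i\mathbb E\|\zeta_i\|^q\Big)^{2/q}\Big].\tag{2}$$

*Proof of Proposition C.2.* If $\ell>B$, use a star. Otherwise set
$$q=\max\{4,\lceil\sqrt{\log B\log\log B}\rceil\},\quad F=2^q,\quad H=\lceil(\log_2B)/q\rceil,\quad m=4\ell F.$$

**Construction.** A *unit of level $0$* is a worker, and its output is that worker's message. For each $h<H$, the round contains one pool of $2m$ units of level $h$.

A *unit of level $h+1$* consists of $F$ private units of level $h$, $F$ collectors, and a hub. Each collector hears its own private unit and the level-$h$ pool as in (1), with independent choices of $(j,\mathbf s)$. The hub hears the $F$ collectors, and its message is the unit's output.

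The round consists of the pools and one unit of level $H$, whose hub is the sink. This unit contains $F^H\ge B$ workers with paths to the sink. There are at most $4(2mH+1)F^H\le B^C$ nodes, and the depth is $2H$.

**One level.** Let $\mathcal G_h$ be generated by the outputs of the pools of levels below $h$. For a unit of level $h$, let $X$ be its output and $\Sigma$ the sum of $Z_w$ over the workers it contains. Given $\mathcal G_h$, the pairs $(X,\Sigma)$ of distinct level-$h$ units are i.i.d., and $\Sigma$ is centered. Define
$$g_h(X)=\mathbb E[\Sigma\mid X,\mathcal G_h],\qquad a_h=\mathbb E\big[\|g_h(X)\|^q\mid\mathcal G_h\big]^{1/q}.$$
Gaussian moments give $a_0^2\le qD$.

Take a unit of level $h+1$. Let its $i$-th collector have private input $X_i$, position $j_i$ and message $V_i$. Put $g_i'=\mathbb E[g_h(X_i)\mid V_i,j_i,\mathcal G_{h+1}]$.

Given $\mathcal G_{h+1}$, the collectors together with their private units are independent. Hence the $g_i'$ are conditionally i.i.d. and centered, and their conditional $L^q$ norms are at most $a_h$. Their sum is the conditional mean of the unit's $\Sigma$ given $\mathcal G_{h+1}$ and all $(V_i,j_i)$. The hub sees only the $V_i$. So Jensen's inequality and (2) give
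$$a_{h+1}^2\le Cq^2\Big(F\,\mathbb E\big[\|g_1'\|^2\mid\mathcal G_{h+1}\big]+F^{2/q}a_h^2\Big).$$
Here $F^{2/q}=4$. Lemma C.3, applied given $\mathcal G_h$, yields $\mathbb E[\|g_1'\|^2\mid\mathcal G_h]\le32a_h^2/F$. Therefore
$$\mathbb Ea_h^2\le(Cq^2)^hqD\qquad\text{for all }h\le H.$$

**All workers.** Split $\sum_wZ_w$ into the contribution of the top unit and those of the $H$ pools. The conditional mean of the first, given the sink's message $V$, has second moment at most $\mathbb Ea_H^2$.

The contribution of pool $h$ is independent of $V$ given $\mathcal G_{h+1}$. Its mean given $\mathcal G_{h+1}$ is $\sum_{i,s}g_h(Y_{i,s})$, which has second moment at most $2m\,\mathbb Ea_h^2$. By the triangle inequality in $L^2$, the effective batch size is at most
$$2m(H+1)^2q\,(Cq^2)^H\le\ell\chi.\qquad\blacksquare$$

### C.3 The hard function

Giving each hidden direction its own block of coordinates would multiply the dimension by $L\Delta/\varepsilon$. We instead reuse logarithmically many blocks, as in a binary counter.

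**Lemma C.4.** Let $p,D\ge1$ and $T=2^{p+1}-2$. There are maps $z_1,\dots,z_T$ from $\mathbb R^{2pD}$ to the unit ball of $\mathbb R^D$, and functions $f_\theta$ indexed by *keys* $\theta_1,\dots,\theta_T\in\mathbb R^D$, with the following properties. Put $y_i(x)=\langle\theta_i,z_i(x)\rangle$. If all $\|\theta_i\|\in[1/2,2]$, then for a universal constant $C_0$:

- **(a)** $f_\theta$ is $C_0$-smooth and $f_\theta(0)-\inf f_\theta\le48T$.
- **(b)** If $y_T(x)\le1/8$, then $\|\nabla f_\theta(x)\|\ge1/8$.
- **(c)** If $0\le j<T$ and $y_i(x)\le1/8$ for all $i>j$, then $\nabla f_\theta(x)=u_j(x)+A_j(x)\theta_{j+1}$. Here $u_j$ and $A_j$ depend only on $x,\theta_1,\dots,\theta_j$, and $\|A_j(x)\|\le C_0$.

*Proof.* Fix smooth nondecreasing $\psi_1,\psi_2:\mathbb R\to[0,1]$. Let $\psi_1$ rise from $0$ to $1$ on $[1/8,3/16]$, and let $\psi_2$ do so on $[3/16,1/4]$. Put
$$\rho_h=(3/2)^h,\qquad P_h(t)=2\rho_h(2+t),\qquad M_0=0,\qquad M_h=2M_{h-1}+16\rho_h\le48\cdot2^h.$$

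We define functions $\Phi_h,\Gamma_h$ of $2^{h+1}-2$ ordered variables, starting from $\Phi_0=0$ and $\Gamma_0=1$. At level $h$ the variables are $(y',s,y'',e)$, in this order, where $s$ and $e$ are scalars. Write $\Phi',\Gamma'$ and $\Phi'',\Gamma''$ for the level-$(h-1)$ functions of $y'$ and $y''$. Set $\Gamma_h=\psi_2(e)$ and
$$\begin{aligned}\Phi_h={}&(1-\psi_2(s))\,\Phi'+\psi_2(s)\,(\Phi''-M_{h-1})\\&-\big(\psi_1(s)+(1-\psi_1(s))\Gamma'\big)P_h(s)-\psi_2(s)\,\Gamma''P_h(e).\end{aligned}$$
When all variables lie in $[-2,2]$, induction gives $-M_h\le\Phi_h\le0$.

Give $s$ the *type* $(h,1)$ and $e$ the type $(h,2)$. The variables in $y'$ and $y''$ keep their types. Split $x$ into $2p$ blocks in $\mathbb R^D$, one per type. If variable $i$ of $\Phi_p$ has block $w$ of level $h$, put $z_i(x)=w/\sqrt{\rho_h^2+\|w\|^2}$. Define
$$f_\theta(x)=\Phi_p(y_1(x),\dots,y_T(x))+\sum_{\text{blocks }w}\frac{\|w\|^2}{8\rho_{h(w)}}.$$

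**(a)** The gap is at most $M_p\le48T$. As a function of $x$, a variable of level $h$ has gradient $O(1/\rho_h)$ and Hessian $O(1/\rho_h^2)$. Let $G_h$ and $L_h$ be the largest gradient and Hessian norms, in $x$, of a copy of $\Phi_h$. The first line of $\Phi_h$ is a convex combination, so
$$G_h\le G_{h-1}+C\Big(\frac{M_{h-1}}{\rho_h}+1\Big),\qquad L_h\le L_{h-1}+C\Big(\frac{G_{h-1}}{\rho_h}+\frac{M_{h-1}}{\rho_h^2}+\frac1{\rho_h}\Big).$$
Thus $G_h\le C(4/3)^h$ and $L_h\le L_{h-1}+C(8/9)^h$. The increments are summable.

**(b)** We claim that if $\Gamma_h<1$, then some variable $t<1/4$, of some level $k$, satisfies $\partial_t\Phi_h\le-2\rho_k$, while all other variables of its type have zero partial derivative. The claim is vacuous for $h=0$. For $h\ge1$, note that $\Gamma_h<1$ forces $e<1/4$, and consider three cases.

1. *$s\ge1/4$.* Then $\Phi_h$ does not depend on $y'$. If $\Gamma''=1$, take $t=e$. Otherwise apply the claim to $y''$. The additional term $-\Gamma''P_h(e)$ depends on $y''$ only through its last variable, and is nonincreasing in it. No other variable of $y''$ has that type, so the claim persists.
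2. *$s<1/4$, and $\psi_1(s)=1$ or $\Gamma'=1$.* Take $t=s$. Differentiating $P_h(s)$ contributes $-2\rho_h$. The other contributions are nonpositive, since $\Phi''-M_{h-1}\le\Phi'$ and $P_h\ge0$.
3. *$\psi_1(s)<1$ and $\Gamma'<1$.* Then $\psi_2(s)=0$, so $\Phi_h$ does not depend on $y''$. Apply the claim to $y'$ as in the first case.

Use the claim with $h=p$. Let $w$ be the block of the resulting variable and $\theta_i$ its key. Put
$$u=\theta_i/\|\theta_i\|,\qquad z=z_i(x),\qquad v=\langle u,z\rangle<1/2,\qquad\zeta=\sqrt{1+\|w\|^2/\rho_k^2}.$$
The gradient in this block is $g=-\alpha(u-vz)+\alpha'z$, with $\alpha\ge1/\zeta$ and $\alpha'=\zeta/4$. In particular, $\alpha\alpha'\ge1/4$.

If $\alpha'>\alpha$, then $\alpha'>1/2$ and $\zeta>2$. Since $\|z\|^2=1-\zeta^{-2}$, we get $\langle g,z\rangle\ge\alpha'(1-\tfrac32\zeta^{-2})>1/8$.

If $\alpha'\le\alpha$, then $\alpha\ge1/2$, and we use $-\langle g,u\rangle=\alpha(1-v^2)-\alpha'v$. For $v\ge0$ this is at least $\alpha/4\ge1/8$. For $v<0$ it is at least $\alpha'(1-v^2+|v|)\ge1/4$.

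**(c)** On the region where $y_i\le1/8$ for all $i>j$, both $\psi_1$ and $\psi_2$ vanish at those variables. Follow the recursion down to variable $j+1$:

- If it lies in $y'$, then $\Phi_h=\Phi'$.
- If it is $s$, then $\Phi_h=\Phi'-\Gamma'P_h(s)$.
- If it lies in $y''$, then only $\psi_2(s)\Phi''$ involves variables after $j$.
- If it is $e$, then only $\psi_2(s)\Gamma''P_h(e)$ involves it.

Hence $\Phi_p=\phi_j-\kappa_jy_{j+1}$ on this region, where $\phi_j$ and $\kappa_j$ are smooth functions of $y_1,\dots,y_j$. The region is the closure of its interior, so the gradients in $y$ agree on it too.

If variable $j+1$ has level $h$, then $\kappa_j$ is $2\rho_h$ times a product of factors $\psi_2(y_i)$, with at most one from each level $k\ge h-1$. The coefficient of $\theta_{j+1}$ in $\nabla f_\theta$ is
$$A_j=-\kappa_j(\mathrm Dz_{j+1})^\top-(\nabla_x\kappa_j)z_{j+1}^\top.$$
Its norm is at most $2+C\rho_h\sum_{k\ge h-1}\rho_k^{-1}\le C_0$. $\blacksquare$

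### C.4 From effective batch size to rounds

**Proposition C.5.** Assume the conditions of Theorem 2.3. There is an integer $D\in[cd/\Lambda,d]$ with the following property. Suppose that some random round with at most $B^C$ nodes has effective batch size at most $\beta$ in dimension $D$, where $\beta\ge1$. Then the conclusion of Theorem 2.3 holds for all $K\le c(1+B/\beta)L\Delta/\varepsilon$.

*Proof.* **The instance.** Let $j(x)$ be the largest $i$ with $y_i(x)>1/8$, or $0$ if there is none. If $j=j(x)<T$, the oracle returns
$$u_j(x)+A_j(x)(\theta_{j+1}+\tau Z),\qquad Z\sim\mathcal N(0,\mathrm{Id}_D).\tag{3}$$
If $j=T$, it returns $\nabla f_\theta(x)$. By Lemma C.4(c), it is unbiased with variance at most $C_0^2\tau^2D$.

Put $G=16\sqrt\varepsilon$ and $f(x)=\frac{C_0G^2}Lf_\theta\big(\frac{Lx}{C_0G}\big)$, and multiply the oracle by $G$. Then $f$ is $L$-smooth, and the bound in Lemma C.4(b) becomes $\|\nabla f\|^2\ge4\varepsilon$.

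Take the largest $p$ with $48TC_0G^2/L\le\Delta$, so that $T=\Theta(L\Delta/\varepsilon)$. Let $D=\lfloor d/(2p)\rfloor$ and leave the remaining coordinates unused. Choose
$$b_0:=\tau^2D=\sigma^2/(C_0G)^2=\Theta(B).$$
Assumptions 1.1–1.3 then hold whenever all key norms lie in $[1/2,2]$. From now on we suppress the rescaling. Put $k=\lfloor b_0/(2560\beta)\rfloor$. It suffices to treat $K\le(k+1)T/2$.

Draw the keys independently from $\mathcal N(0,\mathrm{Id}_D/D)$, and draw the rounds independently. Each round takes its names from its own set of $U=100Kn_0^2$ names, where $n_0$ is its number of nodes. All names are distinct with probability at least $0.99$.

We have $\log U=O(\Lambda)$, and the condition on $d$ makes $D/\Lambda$ as large a constant as needed. In particular, all key norms lie in $[1/2,2]$ with probability at least $0.99$. Fix the method's shared randomness.

**An idealized run.** Let $V_t$ be the sink's message in round $t$. We may regard the private randomness of each name as part of the shared randomness. Then $V_t$ determines a set $Q_t$ of at most $U+1$ points. It contains the query that each possible name would make in round $t+1$, and the output if $t=K$. Continue the method arbitrarily after round $K$.

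Start a counter at $\pi_0=0$. For $t\ge1$, set $\pi_t=\pi_{t-1}+1$ if $\pi_{t-1}<T$ and some $x\in Q_t$ has $y_{\pi_{t-1}+1}(x)>1/8$. Otherwise set $\pi_t=\pi_{t-1}$. In round $t+1$ of the idealized run, the oracle computes $j(x)$ using only indices $i\le\pi_t$.

When $Q_t$ is formed, the keys with index above $\pi_{t-1}+1$ have not been used. At $t=0$, no key has been used. An unused key is still Gaussian given the history, so $\mathbb P(y_i(x)>1/8)\le e^{-D/128}$ for each $x\in Q_t$. By a union bound, with probability at least $0.99$ this never happens for $t\le K$. On that event the real and idealized runs coincide, and $\pi_K<T$ implies $y_T(\bar x)\le1/8$.

**One stage.** Stage $i$ begins when the counter reaches $i-1$ and ends when it reaches $i$. Call it *fast* if it ends within $k$ rounds. Condition on the history at its beginning, including $\theta_1,\dots,\theta_{i-1}$. The key $\vartheta=\theta_i$ is still unused. Run $k$ more rounds with the counter frozen, and let $\mathbf V$ list their sink messages. This agrees with the idealized run until the stage ends.

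By (3), a worker's answer can be generated from one sample $\vartheta+\tau Z_w$, known quantities, and independent noise. Given the earlier sink messages, differentiating the Gaussian density gives
$$\nabla_\vartheta\log\mathbb P_\vartheta(V=v)=\tau^{-1}\,\mathbb E\Big[\sum_wZ_w\,\Big|\,V=v\Big].$$
For fixed $\vartheta$, the nodes' rules are of the kind allowed in Definition C.1. So this score has second moment at most $\beta D/\tau^2=\beta D^2/b_0$. Scores of successive rounds are martingale differences. Hence the score of $\mathbf V$ has second moment at most $k\beta D^2/b_0$.

The logarithmic Sobolev inequality for $\mathcal N(0,\mathrm{Id}_D/D)$ states that $\operatorname{Ent}(\varphi)\le\frac1{2D}\mathbb E[\|\nabla\varphi\|^2/\varphi]$. Apply it to each $\varphi(\vartheta)=\mathbb P_\vartheta(\mathbf V=\mathbf v)$ and sum over $\mathbf v$. This gives
$$I(\vartheta;\mathbf V)\le k\beta D/(2b_0).$$

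The stage is fast only if one of the at most $k(U+1)$ points determined by $\mathbf V$ has $y_i>1/8$. If $\vartheta$ and $\mathbf V$ were independent, this would have probability at most $k(U+1)e^{-D/128}\le e^{-D/256}$. Data processing for relative entropy therefore gives
$$\mathbb P(\text{fast})\le\frac{I(\vartheta;\mathbf V)+\log2}{D/256}\le\frac1{10}.$$

**Conclusion.** If $\pi_K=T$, at least $T/2$ stages were fast. By Markov's inequality this has probability at most $1/5$. So with probability at least $3/4$, the schedule and the problem are valid and $\|\nabla f(\bar x)\|^2\ge4\varepsilon$. Averaging over the shared randomness, some fixed valid schedule and keys give $\mathbb E\|\nabla f(\bar x)\|^2\ge3\varepsilon$. $\blacksquare$

Propositions C.2 and C.5 prove Theorem 2.3.

## D Proof of Theorem 2.4

In high dimension a collector can report all its decoy choices, so Lemma C.3 does not help. Instead, we show that no relay learns enough about the pool to cancel the decoys. We need an entropy inequality that tolerates dependence.

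**Lemma D.1.** Let $X,X'\in\mathbb R^D$ have a bounded joint density and finite second moments. For $0<a<1/2$,
$$\mathsf h\Big(\frac{X+X'}{\sqrt2}\Big)\ge\frac{\mathsf h(X)+\mathsf h(X')}2-\frac{I(X;X')}{2a}-aD.$$

*Proof.* The sharp Young inequality (Beckner, 1975) states the following. For probability densities $p_1,p_2,p_3$ on $\mathbb R^D$ and $u_1,u_2,u_3\in(0,1)$ with sum $2$,
$$\log\iint p_1(x)^{u_1}p_2(x')^{u_2}p_3(x+x')^{u_3}\,dx\,dx'\le\frac D2\sum_i\big[(1-u_i)\log(1-u_i)-u_i\log u_i\big].$$
Use the densities of $X$, $X'$ and $X+X'$, with exponents $1-a$, $1-a$ and $2a$. Jensen's inequality under the joint density yields
$$\mathsf h(X,X')-(1-a)\big(\mathsf h(X)+\mathsf h(X')\big)-2a\,\mathsf h\Big(\frac{X+X'}{\sqrt2}\Big)\le D\phi(a),$$
where
$$\phi(a)=\tfrac12(1-2a)\log(1-2a)-(1-a)\log(1-a)=\sum_{k\ge2}\frac{(2^{k-1}-1)a^k}{k(k-1)}.$$
Thus $\phi(a)\le4a^2\phi(1/2)\le2a^2$. Substitute $\mathsf h(X,X')=\mathsf h(X)+\mathsf h(X')-I(X;X')$. $\blacksquare$

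**Proposition D.2.** Let $r_0=\ell/D\ge1$. There is a random round with $O(B)$ nodes, depth $O(\log B)$, and effective batch size at most $C\sqrt{r_0}\,(B\log B)^{3/4}$.

*Proof.* Put $H=\lceil\log_2B\rceil$, $N=2^H$ and $\delta=(H^3r_0^2/N)^{1/4}$. We show that the effective batch size can be made at most $32\delta N$. If $\delta\ge1/2$, use a star. Otherwise put $m=\lceil r_0/\delta\rceil$ and $J=\lceil H^3r_0/\delta^2\rceil$, so that $mJ\le4\delta N$.

The round has one pool $Y$ of $mJ$ workers and $N$ collectors as in (1), each with a private worker. The collectors are the leaves of a complete binary tree of relays, whose root is the sink.

For a subtree of height $h$, let $\omega$ denote all its randomness apart from the pool. Let $V=V(\omega,Y)$ be its message. Let $S$ be $2^{-h/2}$ times the sum of $Z_w$ over its private workers, a standard Gaussian vector. Define
$$\Psi_h(\kappa)=\sup_WI(S;V\mid W).$$
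The supremum is over all $W$ such that $\omega$ is independent of $(Y,W)$ and $I(W;Y)\le\kappa$.

**Leaves.** For a collector with private input $X$,
$$I(S;V\mid W)\le I(X;V\mid j,\mathbf s)+I(X,V;W\mid j,\mathbf s).$$
Given $(j,\mathbf s)$, the list (1) always has the same product law. So the first term is at most $\ell/m$.

The second term is at most $I((Y_{i,s_i})_i;W\mid\mathbf s)$. The $J$ vectors obtained by adding a constant to $\mathbf s$ modulo $J$ select disjoint, independent parts of the pool. So this term is at most $\kappa/J$. Hence
$$\Psi_0(\kappa)\le\ell/m+\kappa/J.\tag{4}$$

**Merging two subtrees.** Let a subtree with data $(S,V)$ have children $(\omega_1,S_1,V_1)$ and $(\omega_2,S_2,V_2)$. Fix an admissible $W$ and a number $t>0$. Generate further independent copies $\omega^{(i)}$ of $\omega_1$, and put $R_i=(\omega^{(i)},V(\omega^{(i)},Y))$. Let $\nu$ be independent, with
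$$\mathbb P(\nu=i)=\frac1{t+1}\Big(\frac t{t+1}\Big)^i,\qquad i\ge0.$$
Then $W'=(W,\nu,R_1,\dots,R_\nu)$ satisfies $I(W';Y)\le\kappa+t\ell$.

Put $e_i=I(S_1;V_1\mid W,R_1,\dots,R_i)$ and
$$E=I(S_1;V_1\mid W')=\mathbb Ee_\nu\le\Psi_h(\kappa+t\ell).$$
The sibling $(\omega_2,V_2)$ is distributed as one more $R_i$, and $S_1$ is independent of $(W',\omega_2,V_2)$. Therefore
$$I(S_1;S_2,V_2\mid V_1,W')\le\mathbb Ee_{\nu+1}-\mathbb Ee_\nu\le E/t.\tag{5}$$
The last step uses $\mathbb P(\nu+1=i)\le(1+1/t)\,\mathbb P(\nu=i)$.

Let $\mathcal C=(V_1,V_2,W')$. The pair $(S_1,S_2)$ is standard Gaussian given $W'$, and messages take finitely many values. So Lemma D.1 applies given $\mathcal C$. Using the symmetry of the two children,
$$\begin{aligned}I(S;V\mid W)\le I(S;\mathcal C)&\le I(S_1;\mathcal C)+\frac{I(S_1;S_2\mid\mathcal C)}{2a}+aD\\&=E+I(S_1;V_2\mid V_1,W')+\frac{I(S_1;S_2\mid\mathcal C)}{2a}+aD.\end{aligned}$$
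Since $2a<1$, the chain rule and (5) give
$$\Psi_{h+1}(\kappa)\le\Big(1+\frac1{2at}\Big)\Psi_h(\kappa+t\ell)+aD.$$

**The root.** Take $a=\delta/H$ and $t=H^2/\delta$. Iterating and using (4),
$$\Psi_H(0)\le2\big(\Psi_0(H^3\ell/\delta)+\delta D\big)\le6\delta D.$$
A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from the standard Gaussian. Thus $\mathbb E\|\mathbb E[S\mid V]\|^2\le12\delta D$ at the root. Adding the pool workers, the effective batch size is at most $24\delta N+2mJ\le32\delta N$. $\blacksquare$

For the dimension $D$ of Proposition C.5, we have $1\le r_0\le Cr\Lambda$. Hence $\beta\le Cr^{1/2}B^{3/4}\Lambda^{5/4}$, and Proposition C.5 gives Theorem 2.4.

## E Proof of Proposition 3.1

Both methods run minibatch SGD with $b$ gradients selected independently of their values, where $b=B$ for Tailored SGD. In Forwarding SGD, the $b$ smallest names that can reach the sink are never discarded along a path to it.

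Round each gradient randomly and without bias to the lattice $\sqrt{\varepsilon/d}\,\mathbb Z^d$. Its variance is then at most $\sigma^2+\varepsilon\le2B\varepsilon$. Use the update $x^{t+1}=x^t-\frac1{8BL}\sum_{i=1}^bg_i^t$ for $K=\lceil64BL\Delta/(b\varepsilon)\rceil$ rounds. The descent lemma gives
$$\frac1K\sum_{t<K}\mathbb E\|\nabla f(x^t)\|^2\le\frac{16BL\Delta}{bK}+\frac\varepsilon4\le\frac\varepsilon2.$$
Shared randomness selects a uniform $t<K$, and the iterate is frozen from round $t$ on.

Each gradient used has second moment at most $(K+2B)\varepsilon$. Let $P=(BL\Delta/\varepsilon)^C$. By Markov's inequality and a union bound, all these gradients have norm at most $P\sqrt\varepsilon$, except with probability $\varepsilon/(4L\Delta)$. A worker with a larger gradient sends a flag instead. If a flagged gradient is selected, the method returns $x^0$. Since $\|\nabla f(x^0)\|^2\le2L\Delta$, this adds at most $\varepsilon/2$ to the error.

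Every transmitted vector is now a fixed multiple of an integer vector of norm at most $KBP\sqrt d$. Such a vector takes $O(d\Lambda)$ bits. Tailored SGD sends two of them. Forwarding SGD sends at most $b+1$, together with at most $b$ names. $\blacksquare$
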